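\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\widehat{\mathcal C}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Exact Distribution-Free Confidence Regions from Any Odd Equivariant Estimator, with Oracle Size for Gaussian Regressors and Regular Log-Concave Noise when $d/n\to\kappa\in(0,1/2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence regions for a fixed number of linear functions of the $d$ parameters of a regression with $n$ observations and independent, symmetric noise. We show that any odd, regression-equivariant estimator can be converted into a randomized convex region with exactly the prescribed confidence probability for every $n$. If the estimator is jointly asymptotically normal, with a regular covariance, on the whole sample and on subsamples of a fixed proportion below one half, the region approximates its asymptotic confidence ellipsoid to any prescribed accuracy. For i.i.d.\ Gaussian regressors with known covariance, $d/n\to\kappa\in(0,1/2)$, and i.i.d.\ noise with a finite fourth moment, we obtain one exact region that adapts to the unknown noise law. It is asymptotically smaller than the $F$-ellipsoid for every non-Gaussian law. For log-concave noise with finite Fisher information, we prove that its size is asymptotically minimax even among regions built with knowledge of the noise density. These are existence results: the construction has exponential cost and non-explicit constants.
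\end{abstract}

\begin{IEEEkeywords}
system identification, finite sample properties, sign perturbation, nuisance parameters, adaptive estimation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} model may need many parameters even when a decision depends on only a few. One then wants a confidence region for those few that is reliable when the noise distribution is unknown and is no larger than necessary.

The Sign-Perturbed Sums (SPS) method of Cs\'aji, Campi and Weyer \cite{sps} gives regions for the \emph{whole} parameter vector with exact confidence under independent, symmetric noise. Its authors aim at a size comparable with what full knowledge of the noise would allow. In fixed dimension, SPS asymptotically attains the least-squares (LS) ellipsoid \cite{asym,arx}. Two gaps remain. Projecting an SPS region onto a few coordinates destroys exactness, and LS is inefficient for non-Gaussian noise.

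Exact elimination of nuisance parameters goes back at least to Hartigan \cite{hartigan}. One can perturb the signs of estimates from disjoint batches \cite{crs,halk} or take their convex hull \cite{hulc}. For regressors in general position, a two-sided $95\%$ interval of this kind needs six batches of at least $d$ points each. Under exchangeable noise, the cyclic permutation test \cite{cpt} is exact but needs about $19d$ points at that level. Later permutation methods need about $2d$ points but only bound the error probability \cite{rpt,palmrt,group}. The intervals of \cite{navae} are valid in finite samples under moment bounds and become exact in the limit.

In fixed dimension, estimators can adapt to an unknown symmetric noise density \cite{bickel}. When $d$ is proportional to $n$, the best accuracy is instead governed by the Fisher information of a smoothed noise density \cite{bean,barbier}. This theory is asymptotic and provides no distribution-free guarantee.

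We introduce \emph{Split Sign Perturbation} (SSP), which combines exactness with this optimal accuracy. Our contributions are the following.
\begin{enumerate}
\item SSP converts any odd, equivariant estimator into a convex region with exact confidence, for all regressors and all independent symmetric noise.
\item Under joint asymptotic normality on subsamples of proportion below one half (A3 below), this region approximates the asymptotic ellipsoid of the estimator. The estimator may be nonlinear, and $d$ may be proportional to $n$.
\item For Gaussian regressors with known covariance, $d/n\to\kappa\in(0,1/2)$, and i.i.d.\ noise with a finite fourth moment, one SSP region asymptotically improves on the $F$-ellipsoid for every non-Gaussian noise law.
\item If that noise is also log-concave with finite Fisher information, knowing its density does not allow an asymptotically smaller region.
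\end{enumerate}
The construction averages over all subsamples, so it shows what is attainable and is not a practical algorithm.

Sections \ref{s:setting} and \ref{s:asym} give the setting and the asymptotic benchmark. Section \ref{s:method} describes SSP, Section \ref{s:results} states the theorems, and Section \ref{s:end} concludes. The proofs are in the appendices.

\section{Problem Setting}\label{s:setting}

\subsection{Data Generation}
The data satisfy
\[
Y_t=\varphi_t^\T\theta^*+N_t,\qquad t\in[n]\triangleq\{1,\dots,n\},
\]
or $Y=\Phi\theta^*+N$, with $\theta^*\in\R^d$. The target is $\beta^*=\Pi\theta^*\in\R^r$, where $\Pi$ is known and has rank $r$. In limits, $r$ is fixed and $d$ may grow. The regressors are deterministic or independent of the noise. We write $|\cdot|$ for the Euclidean norm and for cardinality.

An \emph{estimator} assigns to each $A\subseteq[n]$ a measurable function $h(A;Y)\in\R^r$ of $\Phi$ and $(Y_t)_{t\in A}$, abbreviated $h(A)$. The value may be undefined, for example when $A$ is too small.

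\subsection{Basic Assumptions}
\begin{itemize}
\item[A1] \emph{The $N_t$ are independent, and each is symmetric about zero.}
\item[A2] \emph{For all $A$, $\theta$ and $y$, the values $h(A;\Phi\theta\pm y)$ are both undefined, or both defined with sum $2\Pi\theta$.}
\end{itemize}
A1 is the noise assumption of \cite{sps}. A2 holds for every odd, regression-equivariant estimator. Examples are LS, M-estimators with an even loss and a unique minimizer, and estimators that learn an even loss from symmetrized residuals.

\subsection{Objectives}
Fix $p\in(0,1)$ and define $z>0$ by $\PP(\chi^2_r\le z^2)=p$. A randomized region $\Reg\subseteq\R^r$ is \emph{exact} if $\PP(\beta^*\in\Reg\mid\Phi)=p$ for all $\theta^*$ and all noise satisfying A1. We seek exact convex regions of the smallest asymptotic size.

\section{Subsample Estimates and Their Asymptotic Theory}\label{s:asym}

A \emph{random set of density $a$} contains each index independently with probability $a$, independently of the data. When several sets are drawn together, their membership vectors are i.i.d.\ over $t$, with a law not depending on $n$. The \emph{correlation} of two sets is that of their membership indicators. To \emph{thin} a set from density $\tau$ to density $a$ is to keep each element independently with probability $a/\tau$.

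Fix $a\in(0,1/2)$. The next assumption is used only to analyze size.
\begin{itemize}
\item[A3] \emph{There are statistics $\hat\beta_n$, deterministic invertible matrices $D_n$, a matrix $S\succ0$, and a series $C(\rho)=\sum_{l\ge1}C_l\rho^l$ with $C_l\succeq0$ and $\sum_l l\tr C_l<\infty$, with the following property. For any fixed number of sets $A_i$ of density $a$ with correlations $\rho_{ij}$, the vectors
\[
D_n^{-1}(\hat\beta_n-\beta^*),\qquad D_n^{-1}(h(A_i)-\hat\beta_n)
\]
are defined with probability tending to one and have a joint centered Gaussian limit. In the limit, the first has covariance $S$ and is independent of the others, whose covariance blocks are $C(\rho_{ij})$.}
\end{itemize}
Typically $\hat\beta_n=h([n])$. The form of $C$ is natural: at finite $n$, the covariance between the values of any set function at two $\rho$-correlated sets is such a series \cite[Ch.~8]{odonnell}.

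The asymptotic confidence ellipsoid is $\mathcal E_n(1)$, where
\[
\mathcal E_n(c)\triangleq\{b:|S^{-1/2}D_n^{-1}(b-\hat\beta_n)|\le cz\}.
\]
Two disjoint sets of density $a$ have correlation $\rho_*\triangleq-a/(1-a)>-1$. Under A1 and A2, negating the noise on one of them preserves the law of the data and negates only that set's estimation error. The limiting cross-covariance therefore vanishes, which gives
\begin{equation}\label{e:S}
S=-C(\rho_*).
\end{equation}

\section{The Split Sign Perturbation (SSP) Method}\label{s:method}

\subsection{Intuitive Idea}
Let $x_+$ and $x_-$ be estimates from two disjoint subsamples. Their average error $(x_++x_-)/2-\beta^*$ plays the role of the reference sum of SPS. Its sign-perturbed version is $(x_+-x_-)/2$. For bounded even $k$, the function
\begin{equation}\label{e:Xi}
\Xi(b;x_+,x_-)=k\Big(b-\frac{x_++x_-}{2}\Big)-k\Big(\frac{x_+-x_-}{2}\Big)
\end{equation}
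thus has mean zero at $b=\beta^*$, whatever the nuisance parameters are.

Ranking two sums can only give confidence $1/2$. Instead, we average \eqref{e:Xi} over all splits. If the estimates vary over splits in a Gaussian way, we can choose $k$ by deconvolution so that $p$ plus this average is nearly the indicator of $\mathcal E_n(1)$. A random set that contains each $b$ with this probability is exact.

The difficulty is that $k$ oscillates strongly, while the result must be a probability for \emph{every} data set. We therefore multiply \eqref{e:Xi} by gates that check for Gaussian behavior. To preserve the zero mean, each gate may only compare estimates inside its own half of the data. Our main technical result is that these local checks control the joint behavior of the two halves, for every estimator and every data set.

\subsection{Gaussian Models and Gates}
In the rest of this section the data are fixed, and probabilities refer to the auxiliary randomness. Fix $a<a_1<a_2<1/2$ and $L>1/|\rho_*|$. The gates also use a tolerance $\delta$, an integer $K$ and a threshold $\eta\le\delta$.

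A \emph{model} $\gamma$ consists of $V\succ0$ and $C(\rho)=\sum_{l\ge1}C_l\rho^l$ with
\[
C_l\succeq0,\qquad \textstyle\sum_lC_l\preceq V,\qquad S_\gamma\triangleq-C(\rho_*)\succeq V/L.
\]
Note that $S_\gamma\preceq V$. Let $\mathcal G$ be an enumerated countable set of models, dense for entrywise convergence of $(V,C_1,C_2,\dots)$.

Let $\mathcal I=[1-(a_1-a),1)$. For $\rho=(\rho_1,\rho_2)\in\mathcal I^2$, let $\pi_\rho$ be the following law of three bits. Bit $0$ is Bernoulli$(a)$. Independently for $i=1,2$, bit $i$ copies it with probability $\rho_i$ and is otherwise redrawn. Some bit equals one with probability at most $a+2a(a_1-a)<a_1$.

Given a \emph{window} $E\subseteq[n]$, assign independently to each $t\in E$ the nonzero pattern $x$ with probability $\pi_\rho(x)/a_1$, and the zero pattern otherwise. This defines $A_0,A_1,A_2\subseteq E$. Let $X_E(\rho)$ be the law of
\[
\big(h(A_1)-h(A_0),\ h(A_2)-h(A_0)\big),
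\]
restricted to the event that all three values are defined. If $E$ is random with density $a_1$, the patterns are i.i.d.\ with law $\pi_\rho$.

Let $\N_\gamma(\rho)$ be the centered Gaussian law with diagonal blocks $2(V-C(\rho_i))$ and off-diagonal block $V-C(\rho_1)-C(\rho_2)+C(\rho_1\rho_2)$. It is the increment law of a Gaussian triple with covariance
\[
\textstyle\sum_l R^{\circ l}\otimes C_l+I_3\otimes(V-\sum_lC_l)\succeq\lambda_{\min}(R)\,I_3\otimes V,
\]
where $R\succ0$ is the correlation matrix of $\pi_\rho$ and $R^{\circ l}$ is its entrywise power. In particular it is nondegenerate.

Define $\|X-X'\|$ as the average over $\rho\in\mathcal I^2$ of $\sup_H|X(\rho)(H)-X'(\rho)(H)|$, where $H$ ranges over the half-spaces of $\R^{2r}$. A window $E$ is \emph{good for $\gamma$} if, for all $J$ with $|J|\le K$,
\begin{gather}
\|X_{E\setminus J}-\N_\gamma\|\le\delta,\label{e:good1}\\
\PP\big(|V^{-1/2}(h(A_0)-h(A_0\setminus J))|\le\delta\,\big|\,E\big)\ge1-\delta.\label{e:good2}
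\end{gather}
The event in \eqref{e:good2} requires both values to be defined.

For $\tau\in[a_2,1/2]$ and $B\subseteq[n]$, obtain $E$ by thinning $B$ from density $\tau$ to $a_1$. Put
\begin{align}
u_\tau(B)&=\inf_{\gamma\in\mathcal G}\PP(E\text{ is not good for }\gamma\mid B),\label{e:u}\\
G_\tau(B)&=\min\Big\{1,\Big(\frac{2}{\ln(1/\eta)}\ln\frac{\eta}{u_\tau(B)+\eta^2}\Big)_+\Big\}.\label{e:G}
\end{align}
The gate $G_\tau$ vanishes when $u_\tau\ge\eta$ and equals one when $u_\tau\le\eta^{3/2}-\eta^2$. Let $\gamma_\tau(B)$ be the first model for which the probability in \eqref{e:u} is below $\eta$, or the first model of $\mathcal G$ if there is none.

\subsection{Confidence Region Construction}
Let $\phi$ be a radial probability density on $\R^r$ with Fourier transform $\hat\phi\in C_c^\infty$. Let $g$ be the convolution of $\phi$ with the indicator of the centered ball of radius $z'$, where $z'$ is chosen so that $\int g\,d\N(0,I)=p$. Write $g_S(b)=g(S^{-1/2}b)$. Define the even function $k_\gamma$ by
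\[
\hat k_\gamma(\omega)=\hat g_{S_\gamma}(\omega)\exp\big(\omega^\T(V-S_\gamma)\omega/4\big).
\]
Let $\Xi_\gamma$ be \eqref{e:Xi} with $k=k_\gamma$, set to zero if $x_+$ or $x_-$ is undefined.

Suppose $x_\pm$ are jointly Gaussian with mean $m$, covariance $V$ and cross-covariance $-S_\gamma$. Their half-sum and half-difference have covariances $(V-S_\gamma)/2$ and $(V-S_\gamma)/2+S_\gamma$. Hence
\begin{equation}\label{e:deconv}
\E\,\Xi_\gamma(b;x_+,x_-)=g_{S_\gamma}(b-m)-p.
\end{equation}

Draw $\tau$ uniformly on $[a_2,1/2]$, then disjoint sets $B_+,B_-$ of density $\tau$. Thin them to $A_+,A_-$ of density $a$, and define
\begin{multline}\label{e:F}
F(b)=\E\big[G_\tau(B_+)G_\tau(B_-)\\
\times\Xi_{\gamma_\tau(B_+)}(b;h(A_+),h(A_-))\,\big|\,Y,\Phi\big].
\end{multline}

We turn $F$ into a convex set using Radon inversion. Let $f=f_\infty+f_0$, with $f_\infty$ constant and $\hat f_0\in C_c^\infty$. For unit vectors $u$, put
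\[
f_u(x)=\frac{1}{2(2\pi)^r}\int_\R\hat f_0(\lambda u)|\lambda|^{r-1}e^{i\lambda x}d\lambda.
\]
Polar coordinates give
\[
f(b)=f_\infty+\int_{|u|=1}\int_\R 1\{u^\T b>x\}f_u'(x)\,dx\,du .
\]
Thus $f(b)=\int1_H(b)\,\mu_f(dH)$ for a signed measure $\mu_f$ on half-spaces, with an atom $f_\infty$ at $H=\R^r$. This measure is linear in $f$, and we extend it to mixtures by integration. Let $\|f\|_*$ be its total variation, so that $\sup|f|\le\|f\|_*$.

The norm $\|\cdot\|_*$ is invariant under invertible affine changes of $b$, by a change of variables on the sphere. Also, $\|f_u'\|_{L^1}$ is at most a constant times the Sobolev $H^1$ norm of $\lambda|\lambda|^{r-1}\hat f_0(\lambda u)$. So $\Xi_\gamma$ is $\|\cdot\|_*$-continuous in $(V,S_\gamma,x_+,x_-)$. Normalizing $V=I$ and $x_++x_-=0$ shows that
\[
\|\Xi_\gamma(\cdot\,;x_+,x_-)\|_*\le\Lambda
\]
for a constant $\Lambda$ independent of $\gamma$ and $x_\pm$.

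Let $\mathcal K$ be the set of finite sums
\begin{equation}\label{e:K}
F_0=\textstyle\sum_iw_i\big(g_{S_i}(\cdot-m_i)-p\big),\quad w_i\ge0,\ \sum_iw_i\le1,
\end{equation}
with $S_i\succ0$ and $m_i\in\R^r$.

\begin{proposition}\label{p:main}
\emph{Fix $r,p,a,a_1,a_2,L,\phi$ and $\epsilon>0$. For every sufficiently small $\delta$ there are $K$ and $\eta$ such that $\inf_{F_0\in\mathcal K}\|F-F_0\|_*<\epsilon$ for every $n$, every estimator and every data set.}
\end{proposition}

Table \ref{t:alg} completes the construction. Step 3 is possible by Proposition \ref{p:main}, and choosing from a countable list makes the procedure measurable. The probabilities in step 5 are admissible because $|\mu|\le\min(p,1-p)$, where $|\mu|$ denotes total variation.

\begin{table}[h]
\normalsize\centering
\begin{tabular}{|rp{7.2cm}|}
\hline
\multicolumn{2}{|c|}{\scshape Pseudocode: SSP-Region}\\ \hline\hline
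1.& Fix $\epsilon_1\in(0,1)$. Take $\delta,K,\eta$ from Proposition \ref{p:main} with $\epsilon=\epsilon_1\min(p,1-p)$.\\
2.& Compute $F$ from \eqref{e:F}.\\
3.& In a fixed list of the sums \eqref{e:K} with rational parameters, find the first with $\|F-F_0\|_*<\epsilon$. Go to step 4 with probability $1-\epsilon_1$ and to step 5 otherwise.\\
4.& Draw $\zeta\sim\phi$. With probability $w_i$ return $\{b:|S_i^{-1/2}(b-m_i)-\zeta|\le z'\}$. With probability $p(1-\sum_iw_i)$ return $\R^r$. Otherwise return $\emptyset$.\\
5.& Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition of $\frac{1-\epsilon_1}{\epsilon_1}\mu_{F-F_0}$. Return $H$ with probability $\mu_+(dH)$, its complement with probability $\mu_-(dH)$, and $\R^r$ with probability $p-|\mu_-|$. Otherwise return $\emptyset$.\\ \hline
\end{tabular}
\caption{}\label{t:alg}
\end{table}

Step 4 covers $b$ with probability $p+F_0(b)$. Step 5 covers it with probability $p+\int1_H(b)\mu(dH)$. The output $\Reg$ therefore satisfies
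\begin{equation}\label{e:cover}
\PP(b\in\Reg\mid Y,\Phi)=p+(1-\epsilon_1)F(b).
\end{equation}

\section{Theoretical Results}\label{s:results}

\subsection{Exact Confidence and Convexity}
\begin{theorem}\label{t:exact}
\emph{Under A1 and A2, the SSP region is exact for every $n$, $d$ and $\Phi$. It is always an ellipsoid, a half-space, $\R^r$ or empty.}
\end{theorem}

When the gates are closed, as they may be in small samples, the region is uninformative. The next theorem shows that asymptotic normality opens them.

\subsection{Asymptotic Shape}
\begin{theorem}\label{t:shape}
\emph{Given $r,p,a,L$ and $\varepsilon\in(0,1)$, the other parameters of SSP can be chosen so that the following holds. For every sequence of problems and estimators satisfying A1--A3 with $C(1)\preceq LS$,}
\[
\liminf_{n\to\infty}\PP\big(\mathcal E_n(1-\varepsilon)\subseteq\Reg\subseteq\mathcal E_n(1+\varepsilon)\big)\ge1-\varepsilon .
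\]
\end{theorem}

The procedure is not told the rate $D_n$ or the covariances $S$ and $C$.

\subsection{Adaptation to the Noise Law}
We now choose the estimator as well, in the following setting.
\begin{itemize}
\item[A4] \emph{The regressors are i.i.d.\ $\N(0,I_d)$, $d/n\to\kappa\in(0,1/2)$, and $\beta^*$ consists of the first $r$ coordinates of $\theta^*$. The noise is independent of the regressors and i.i.d.\ with a symmetric law $P$ having variance $\sigma^2>0$ and a finite fourth moment.}
\end{itemize}
Linear changes of $\theta$ and $\beta$ reduce any known nonsingular regressor covariance and any $\Pi$ to this case.

Let $\mathcal J_P(x)$ be the Fisher information for location of $P*\N(0,x)$. Define
\begin{equation}\label{e:rec}
x_0=\frac{\kappa\sigma^2}{1-\kappa},\qquad x_{j+1}=\frac{\kappa}{\mathcal J_P(x_j)}.
\end{equation}
The $F$-ellipsoid is asymptotically a ball of radius $z\sqrt{x_0/d}$. The Cram\'er--Rao inequality gives $x_1\le\kappa(\sigma^2+x_0)=x_0$, with equality only for Gaussian $P$. Since $\mathcal J_P$ is nonincreasing, $x_j$ decreases to a limit $x_*=x_*(P)\ge0$.

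\begin{theorem}\label{t:adapt}
\emph{Given $r,p$ and $\kappa\in(0,1/2)$, there is one sequence of convex regions $\Reg$, exact under A1 for every $n$ and $\Phi$, with the following property. Under A4, for every $P$, the Hausdorff distance from $\Reg$ to a ball with a random center and radius
\[
z\sqrt{x_*(P)/d}
\]
is $o_{\PP}(d^{-1/2})$, uniformly in $\theta^*$. For every non-Gaussian $P$ we have $x_*(P)<x_0$.}
\end{theorem}

\subsection{Comparison with an Oracle}
\begin{theorem}\label{t:lower}
\emph{Assume A4, and let $P$ have a log-concave density with finite Fisher information. Then $x_*$ is the unique positive solution of $x\mathcal J_P(x)=\kappa$. For $c>0$, let $\mathcal V_n(c)$ be the volume of an $r$-dimensional ball of radius $c\sqrt{x_*/d}$. Any randomized regions $\mathcal C_n$, even if they depend on $P$, satisfy}
\begin{multline*}
\limsup_{n\to\infty}\ \inf_{\theta^*}\PP\big(\beta^*\in\mathcal C_n,\ \vol\mathcal C_n\le\mathcal V_n(c)\big)\\
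\le\PP(\chi_r^2\le c^2).
\end{multline*}
\end{theorem}

The right side is below $p$ when $c<z$. So a region with confidence at least $p$ under this one known law cannot have volume at most $\mathcal V_n(c)$ with probability tending to one uniformly in $\theta^*$. Theorem \ref{t:adapt} attains $(1+o_\PP(1))\mathcal V_n(z)$ without knowing $P$, and it stays exact under all of A1.

For the Laplacian noise used in the experiments of \cite{sps}, $x_*/x_0\to1/2$ as $\kappa\to0$. For $r=2$ and small $\kappa$, the limiting area is thus about half that of the $F$-ellipsoid.

The equation $x\mathcal J_P(x)=\kappa$ is due to Bean, Bickel, El Karoui and Yu \cite{bean}, who derived it for the optimal M-estimator. Related Bayes risk formulas are proved in \cite{barbier}, and \eqref{e:rec} is a state evolution recursion of the kind studied in \cite{dm}. What is new here is that an exact distribution-free region attains this accuracy. We prove the lower bound for regions directly.

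\section{Summary and Conclusion}\label{s:end}
Two disjoint subsamples suffice to turn an odd, equivariant estimator satisfying A3 into an exact convex region, with arbitrarily small asymptotic loss. Under A4, and for log-concave noise with finite Fisher information, neither exactness over all independent symmetric noise nor ignorance of the noise density increases the optimal first-order size.

We have not obtained an efficient implementation, a rate of convergence, or guaranteed boundedness in finite samples. We have also not verified A3 for FIR regressors with $d$ proportional to $n$. These questions remain open here.

\begin{thebibliography}{99}
\bibitem{sps} B.~Cs. Cs\'aji, M.~C. Campi, and E. Weyer, ``Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015; arXiv:1807.08216.
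\bibitem{asym} E. Weyer, M.~C. Campi, and B.~Cs. Cs\'aji, ``Asymptotic properties of SPS confidence regions,'' \emph{Automatica}, vol.~82, 2017.
\bibitem{arx} A. Car\`e, E. Weyer, B.~Cs. Cs\'aji, and M.~C. Campi, ``Signed-Perturbed Sums estimation of ARX systems: Exact coverage and strong consistency,'' arXiv:2402.11528.
\bibitem{hartigan} J.~A. Hartigan, ``Exact confidence intervals in regression problems with independent symmetric errors,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{crs} I.~A. Canay, J.~P. Romano, and A.~M. Shaikh, ``Randomization tests under an approximate symmetry assumption,'' \emph{Econometrica}, vol.~85, 2017.
\bibitem{halk} S.~M.~S. Halkiewicz, ``Exact inference in fixed-effect regressions with concentrated identifying variation,'' arXiv:2608.04839.
\bibitem{hulc} A.~K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, ``The HulC: Confidence regions from convex hulls,'' \emph{J. R. Stat. Soc. B}, vol.~86, 2024.
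\bibitem{cpt} L. Lei and P.~J. Bickel, ``An assumption-free exact test for fixed-design linear models with exchangeable errors,'' \emph{Biometrika}, vol.~108, 2021.
\bibitem{rpt} K. Wen, T. Wang, and Y. Wang, ``Residual permutation test for regression coefficient testing,'' \emph{Ann. Statist.}, vol.~53, 2025.
\bibitem{palmrt} L. Guan, ``A conformal test of linear models via permutation-augmented regressions,'' \emph{Ann. Statist.}, vol.~52, 2024.
\bibitem{group} Z. Li, H. Zhou, and Z. Zhang, ``Group permutation testing in linear model: Sharp validity, power improvement, and extension beyond exchangeability,'' arXiv:2601.17734.
\bibitem{navae} A. Derumigny, L. Girard, and Y. Guyonvarch, ``Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions,'' arXiv:2507.16776.
\bibitem{bickel} P.~J. Bickel, ``On adaptive estimation,'' \emph{Ann. Statist.}, vol.~10, 1982.
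\bibitem{bean} D. Bean, P.~J. Bickel, N. El Karoui, and B. Yu, ``Optimal M-estimation in high-dimensional regression,'' \emph{Proc. Natl. Acad. Sci.}, vol.~110, 2013.
\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{dm} D. Donoho and A. Montanari, ``High dimensional robust M-estimation: Asymptotic variance via approximate message passing,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{friedgut} E. Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, vol.~18, 1998.
\bibitem{kotlarski} I. Kotlarski, ``On characterizing the gamma and the normal distribution,'' \emph{Pacific J. Math.}, vol.~20, 1967.
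\bibitem{rao} R. Ranga Rao, ``Relations between weak and uniform convergence of measures with applications,'' \emph{Ann. Math. Statist.}, vol.~33, 1962.
\bibitem{lejeune} D. LeJeune, H. Javadi, and R.~G. Baraniuk, ``The implicit regularization of ordinary least squares ensembles,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{bellec} P.~C. Bellec and T. Koriyama, ``Asymptotics of resampling without replacement in robust and logistic regression,'' preprint, 2024.
\bibitem{pin} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{lv} Y.~T. Lee and S.~S. Vempala, ``Eldan's stochastic localization and the KLS conjecture: Isoperimetry, concentration and mixing,'' \emph{Ann. of Math.}, vol.~199, 2024.
\bibitem{df} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol.~12, 1984.
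\bibitem{cs} M. Cule and R. Samworth, ``Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density,'' \emph{Electron. J. Stat.}, vol.~4, 2010.
\end{thebibliography}

\appendices
\section{Proofs of Proposition \ref{p:main} and Theorem \ref{t:exact}}

The data are fixed until the last subsection. We use the orthonormal Fourier expansion of a function of a random set. The noise operator $T_\rho$ multiplies the coefficient indexed by $R\subseteq[n]$ by $\rho^{|R|}$. It is an $L^2$ contraction for complex $|\rho|\le1$. If $A,A'$ have equal density and correlation $\rho$, then $\E[f(A')\mid A]=T_\rho f(A)$.

The first lemma says that a gate essentially depends on boundedly many indices. The second half of its proof adapts Friedgut's argument \cite{friedgut}.

\begin{lemma}\label{l:junta}
\emph{For each $\delta\in(0,1)$ there are $K$ and $\eta\le\delta$, depending only on $\delta$ and $a_2$, with the following property. For every $n$ and any definition of ``good'' in \eqref{e:u}, there are sets $J_\tau$ with $|J_\tau|\le K$ such that
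\[
\E\big|G_\tau(B)-\E[G_\tau(B)\mid\tau,B\cap J_\tau]\big|\le\delta^2 .
\]
Here $\tau$ is uniform on $[a_2,1/2]$ and $B$ has density $\tau$.}
\end{lemma}

Since $K$ does not depend on the meaning of ``good'', its use in \eqref{e:good1} and \eqref{e:good2} is not circular.

\emph{Proof.} Let $M=\ln(1/\eta)\ge1$, $\ell=\ln(u_\tau+\eta^2)$, and
\[
y_t=\ell(B\setminus\{t\})-\ell(B\cup\{t\}).
\]
If $B'$ is obtained by thinning $B$ from $\tau$ to $\tau'$, then $u_\tau(B)\ge\E[u_{\tau'}(B')\mid B]$, because equality holds for each model before taking the infimum. Also $u_\tau(B)$ is Lipschitz in $\tau$. Letting $\tau'\uparrow\tau$ gives, almost everywhere,
\[
\tau\,\partial_\tau u_\tau(B)\ge\textstyle\sum_{t\in B}\big(u_\tau(B\setminus\{t\})-u_\tau(B)\big).
\]
Differentiating both $\ell$ and the law of $B$, we obtain
\[
\frac{d}{d\tau}\E_\tau\ell\ge\sum_t\E_\tau(e^{y_t}-1-y_t)\ge\frac1e\sum_t\E_\tau\min(y_t^2,|y_t|).
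\]
The range of $\ell$ has length at most $3M$. Hence $Z_\tau=M^{-1}\sum_t\E_\tau\min(y_t^2,|y_t|)$ has mean at most $c_0=3e/(1/2-a_2)$.

Fix $\tau$. The difference $\Delta_t=G_\tau(B\cup\{t\})-G_\tau(B\setminus\{t\})$ satisfies $|\Delta_t|\le\min(1,2|y_t|/M)$. Split it into $\Delta_t'=\Delta_t1\{|y_t|\le1\}$ and $\Delta_t''=\Delta_t-\Delta_t'$. Then
\[
\textstyle\sum_t\|\Delta_t'\|_2^2\le4Z_\tau/M,\qquad\sum_t\|\Delta_t''\|_1\le2Z_\tau,
\]
and so $\sum_t\|\Delta_t\|_2^2\le6Z_\tau$. For $\lambda>0$, the set $J=\{t:\|\Delta_t''\|_1>\lambda\}$ has at most $2Z_\tau/\lambda$ elements.

Hypercontractivity \cite[Ch.~10]{odonnell} gives $\|T_\varrho f\|_2\le\|f\|_{4/3}$ for $\varrho=a_2^{1/4}/\sqrt3$. For $t\notin J$ it follows that $\|T_\varrho\Delta_t''\|_2^2\le\sqrt\lambda\,\|\Delta_t''\|_1$. Separating the Fourier degrees above and below an integer $l$,
\begin{align*}
\sum_{R\not\subseteq J}\hat G_\tau(R)^2&\le\frac1l\sum_t\|\Delta_t\|_2^2+\varrho^{-2l}\sum_{t\notin J}\|T_\varrho\Delta_t\|_2^2\\
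&\le Z_\tau\big(6/l+\varrho^{-2l}(8/M+4\sqrt\lambda)\big).
\end{align*}
The left side is the mean square error of conditioning on $B\cap J$. Set $J_\tau=J$ if $|J|\le K$ and $J_\tau=\emptyset$ otherwise. The second case has probability at most $2c_0/(\lambda K)$. Choosing $l$, then $\lambda$ and $M$, and then $K$ makes the total mean square error at most $\delta^4$. $\Box$

\medskip
The next lemma passes from strongly overlapping sets to disjoint sets by analytic continuation. Recovering a law from two increments is in the spirit of \cite{kotlarski}. Write $\bar X=\E X_E$, where $E$ has density $a_1$.

\begin{lemma}\label{l:rigid}
\emph{Let $h_j$ be set functions on finite ground sets. Let $\gamma_j$ be models with $V=I$ converging entrywise to $\gamma$, with $\|\bar X_j-\N_{\gamma_j}\|\to0$. Suppose zero is a median of each coordinate of $h_j(A)$, given that it is defined, where $A$ has density $a$.}

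\emph{(a) For disjoint $A_\pm$ of density $a$, the pair $(h_j(A_+),h_j(A_-))$ has a centered Gaussian limit with covariances $I$ and cross-covariance $-S_\gamma$.}

\emph{(b) Any models $\gamma_j'$ with $\|\bar X_j-\N_{\gamma_j'}\|\to0$ satisfy $V_j'\to I$ and $S_{\gamma_j'}\to S_\gamma$.}
\end{lemma}

\emph{Proof.} It suffices to argue along subsequences. By the Cram\'er--Wold theorem, we may assume $\bar X_j(\rho)\Rightarrow\N_\gamma(\rho)$ for almost all $\rho\in\mathcal I^2$.

Put $e_\omega(A)=\exp(i\omega^\T h_j(A))$, and set it to zero where $h_j$ is undefined. The characteristic function of $\bar X_j(\rho)$ at $(\omega_1,\omega_2)$ is
\[
\chi_j(\rho)=\E\big[e_{-\omega_1-\omega_2}\cdot T_{\rho_1}e_{\omega_1}\cdot T_{\rho_2}e_{\omega_2}\big].
\]
This is a polynomial in $\rho$. By Cauchy--Schwarz it is bounded by one on the complex unit bidisc. The characteristic function of $\N_\gamma(\rho)$ is also holomorphic in $\rho$ there. A real set of positive measure determines a holomorphic function, so Montel's theorem extends the convergence to the whole open bidisc.

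Taking $\omega_1=\omega_2=0$ shows that $h_j(A)$ is defined with probability tending to one. Taking $\rho=(0,0)$ and $\omega_2=0$ gives $|\E e_\omega|^2\to e^{-|\omega|^2}$. So the difference of two independent copies of $h_j(A)$ tends to $\N(0,2I)$. The median condition and the symmetrization inequality make $h_j(A)$ tight. By Cram\'er's theorem, independent summands of a Gaussian vector are Gaussian. Every limit is therefore $\N(0,I)$, and $\E e_\omega\to e^{-|\omega|^2/2}$.

Now take $\rho=(\rho_*,0)$ and put $\omega_0=-\omega_1-\omega_2$. Then
\[
\chi_j=\E[e_{\omega_0}(A_+)e_{\omega_1}(A_-)]\,\E e_{\omega_2}
\]
tends to $\exp(-\omega_1^\T(I+S_\gamma)(\omega_1+\omega_2)-|\omega_2|^2)$. The first factor thus tends to
\[
\exp\big(-|\omega_0|^2/2-|\omega_1|^2/2+\omega_0^\T S_\gamma\omega_1\big),
\]
which proves (a).

For (b), along a further subsequence $V_j'-C_j'(\rho_1)\to I-C(\rho_1)$ for almost all $\rho_1\in\mathcal I$. Since $(1-\rho_1)V_j'\preceq V_j'-C_j'(\rho_1)$, the $V_j'$ are bounded. The convergence again extends to the unit disc. Evaluate it at $0$ and at $\rho_*$. $\Box$

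\medskip
Fix $\tau$ and $J$ with $|J|\le K$. A \emph{cell} specifies $B_+\cap J$ and $B_-\cap J$. It is \emph{active} if $\PP(G_\tau(B_\pm)=0\mid\text{cell})\le\delta$ for both signs. Put $\bar X^J=\E X_{E\setminus J}$, $l_0=\lceil1/(1-a_1/a_2)\rceil$ and $c_1=5l_0+3$. Let $\Xi$ denote the last factor in \eqref{e:F}.

\begin{lemma}\label{l:cell}
\emph{On every active cell, some model satisfies $\|\bar X^J-\N_\gamma\|\le c_1\delta$. Take any such $\gamma$, any $D$ with $DD^\T=V$, and $m$ such that $D^{-1}m$ is a coordinatewise median of $D^{-1}h(A\setminus J)$. Then
\[
\big\|\E[\Xi\mid\mathrm{cell}]-g_{S_\gamma}(\cdot-m)+p\big\|_*\le\psi(\delta),
\]
where $\psi(\delta)\to0$ as $\delta\to0$, uniformly in $n,h,\tau,K,\eta,J$ and the cell.}
\end{lemma}

\emph{Proof.} Work conditionally on the cell and write $\gamma_\pm=\gamma_\tau(B_\pm)$. Perform the thinning in two stages, $A_\pm\subseteq E_\pm\subseteq B_\pm$, with intermediate density $a_1$. Each $E_\pm$ is good for $\gamma_\pm$ with probability at least $1-2\delta$.

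Obtain $E'$ from $E_+$ by redrawing the retention decision of each element of $B_+$ with probability $(1-a_1)/(l_0(1-a_1/\tau))\le1$. Outside $J$, the two windows have density $a_1$ and correlation $1-1/l_0$. Both are good for $\gamma_+$ with probability at least $1-3\delta$. Distances are at most one, so
\[
\E\|X_{E_+\setminus J}-X_{E'\setminus J}\|\le5\delta.
\]
Two independent windows can be joined by $l_0$ steps with this correlation: switch each index from the first window to the second at a uniform time in $\{1,\dots,l_0\}$. The triangle and Jensen inequalities give $\E\|X_{E_+\setminus J}-\bar X^J\|\le5l_0\delta$. With \eqref{e:good1}, and the same argument for the other sign,
\begin{equation}\label{e:agree}
\E\|\N_{\gamma_\pm}-\bar X^J\|\le c_1\delta .
\end{equation}
This proves the first claim.

Suppose the second claim fails along a sequence with $\delta\to0$. By affine invariance take $D=I$ and $m=0$. Pass to a subsequence on which $\gamma$ converges entrywise. Apply Lemma \ref{l:rigid} on the ground set $[n]\setminus J$. By part (b) and \eqref{e:agree}, the matrices $(V,S)$ of $\gamma_\pm$ converge in probability to those of the limiting model. Then \eqref{e:good2} gives $h(A_\pm)-h(A_\pm\setminus J)\to0$ in probability, and part (a) gives the Gaussian limit of $(h(A_+),h(A_-))$.

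Since $\Xi$ is bounded and continuous in $\|\cdot\|_*$, its mean converges in that norm to \eqref{e:deconv}. This is a contradiction. $\Box$

\subsection*{Proof of Proposition \ref{p:main}}
Take $K,\eta,J_\tau$ from Lemma \ref{l:junta}. Let $\bar G_\pm$ be the conditional means of the two gates given $\tau$ and the cell. Replacing the gates by $\bar G_\pm$ changes $F$ by at most $2\Lambda\delta^2$ in $\|\cdot\|_*$.

On an inactive cell, one of the gates vanishes with probability above $\delta$. Its conditional mean absolute deviation is then at least $\delta\bar G_+\bar G_-$. Hence $\E[\bar G_+\bar G_-;\text{ inactive}]\le2\delta$.

On the active cells, apply Lemma \ref{l:cell}. The resulting mixture has weights $\bar G_+\bar G_-\in[0,1]$ and lies in the closure of $\mathcal K$. So the distance from $F$ to $\mathcal K$ is at most $\psi(\delta)+4\Lambda\delta$. $\Box$

\subsection*{Proof of Theorem \ref{t:exact}}
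Fix $\Phi$, $\tau$ and the sets in \eqref{e:F}, and negate the noise on $B_-$. By A1 the law of the data is unchanged. Estimates inside $B_+$ are unchanged, and so are $G_\tau(B_+)$ and $\gamma_\tau(B_+)$.

By A2, all errors $h(A)-\beta^*$ with $A\subseteq B_-$ change sign. Conditions \eqref{e:good1} and \eqref{e:good2} are invariant under this change, so $G_\tau(B_-)$ is unchanged. The two terms of \eqref{e:Xi} at $b=\beta^*$ are exchanged. The integrand is bounded, and hence $\E[F(\beta^*)\mid\Phi]=0$. Exactness follows from \eqref{e:cover}. The possible shapes are those in Table \ref{t:alg}. $\Box$

\section{Proof of Theorem \ref{t:shape}: Asymptotic Shape}

First fix all parameters of SSP, and measure estimates in the coordinates $D_n^{-1}(\cdot-\hat\beta_n)$. By \eqref{e:S}, A3 defines a model $\gamma$ with $V=C(1)$ and $S_\gamma=S$. Probabilities now include the data.

\emph{Step 1: local laws.} Draw a window $E$ of density $a_1$ and two conditionally independent triples inside it. All nine correlations between a set of one triple and a set of the other are equal. By A3, the two increment vectors are asymptotically independent, each with law $\N_\gamma(\rho)$.

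A second moment calculation then gives $X_E(\rho)\Rightarrow\N_\gamma(\rho)$ in probability. Weak convergence to a law with a density is uniform over half-spaces \cite{rao}. Thus $\|X_E-\N_\gamma\|\to0$ in probability.

\emph{Step 2: deletions.} Inside a window, for $\rho_1$ close to one, every pattern of $(A_0,A_1)$ has probability at least $\lambda=a(1-a)(1-\rho_1)/a_1$. Prescribing the patterns on $J\cap E$ multiplies probabilities by at most $\lambda^{-K}$. Compare both $h(A_0)$ and $h(A_0\setminus J)$ with $h(A_1\setminus J)$. Given the data and $E$, for every $s>0$,
\begin{multline*}
\max_{|J|\le K}\PP\big(|h(A_0)-h(A_0\setminus J)|>2s\big)\\
\le2\lambda^{-K}\PP\big(|h(A_0)-h(A_1)|>s\big),
\end{multline*}
where undefined differences count as infinite.

By A3, $V-C(\rho_1)=O(1-\rho_1)$. The limiting expectation of the right side is therefore $O((1-\rho_1)^{-K}e^{-c/(1-\rho_1)})$ for some $c>0$. Letting $\rho_1\to1$ shows that the left side tends to zero in probability.

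A triple in $E\setminus J$ can be obtained by deleting $J$ from a triple in $E$. Step 1 and the nondegeneracy of $\N_\gamma(\rho)$ now give $\max_{|J|\le K}\|X_{E\setminus J}-\N_\gamma\|\to0$ in probability.

\emph{Step 3: the coverage function.} Since $\mathcal G$ is dense, there are deterministic models in $\mathcal G$ for which $E$ is good with probability tending to one. So both gates equal one with probability tending to one. Also $\|\bar X-\N_\gamma\|\to0$ in probability, by Jensen's inequality.

Applying A3 to two independent sets shows that the law of $h(A)$ given the data tends to $\N(0,V)$ in probability. The center $m$ in Lemma \ref{l:cell} thus tends to zero. That lemma with $J=\emptyset$, together with \eqref{e:cover}, gives
\[
\sup_b\big|\PP(b\in\Reg\mid Y,\Phi)-g_S(b)\big|\le\epsilon_1+\psi(\delta)+o_\PP(1).
\]

\emph{Step 4: convexity.} Rescale so that $S=I$. Choose finitely many inner points of norm $(1-\varepsilon/2)z$ whose convex hull contains the ball of radius $(1-\varepsilon)z$.

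A convex set containing this ball and a point of norm above $(1+\varepsilon)z$ contains a ball of a fixed positive radius centered on the sphere of radius $(1+\varepsilon/2)z$. It therefore contains a point of a sufficiently fine finite net of that sphere. So the required inclusions hold whenever $\Reg$ contains all the inner points and none of the net points.

These points depend only on $r,p,\varepsilon$. As $\phi$ concentrates at zero, $z'\to z$, and $g$ tends to one at the inner points and to zero at the net points. Choose $\phi$, then $\epsilon_1$, then $\delta$, and apply a union bound. $\Box$

\section{Proof of Theorem \ref{t:adapt}: Adaptation}

Averaging LS estimates over subsamples recovers the accuracy of full-sample LS \cite{lejeune}. For nonlinear estimators, averaging generally changes the risk \cite{bellec}. We compensate for this by deconvolving the score functions.

Fix $\kappa<\mu_0<a<1/2$ and an integer $k\ge2$. Let $\mathcal P_k$ be the set of symmetric laws with variance at least $1/k$ and fourth moment at most $k$. It is weakly compact, and the variance is continuous on it. Throughout, $\theta^*$ is arbitrary and the noise law may be a sequence $P_n\to P$ in $\mathcal P_k$.

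\begin{lemma}\label{l:fisher}
\emph{If a density $f$ has finite Fisher information, then the Fisher information of $f*Q$ is weakly continuous in the probability measure $Q$.}
\end{lemma}

\emph{Proof.} If $Q_j\Rightarrow Q$, the convolutions of $Q_j$ with $f$, $f'$ and $f'^2/f$ converge in $L^1$. Cauchy--Schwarz gives $(f'*Q_j)^2/(f*Q_j)\le(f'^2/f)*Q_j$. Apply generalized dominated convergence. $\Box$

Taking $f$ Gaussian shows that $\mathcal J_P(x)$ is jointly continuous in $P$ and $x>0$. Each $x_j(P)$ in \eqref{e:rec} is therefore continuous on $\mathcal P_k$.

\subsection*{The Estimator}
Put $\mu_1=\dots=\mu_k=(a-\mu_0)/(2k)$ and $n_j=\lfloor\mu_jn\rfloor$. A \emph{run} is a list of disjoint batches $I_0,\dots,I_k$ of sizes $n_0,\dots,n_k$. Let the \emph{scores} $\psi_1,\dots,\psi_k$ be finite linear combinations of functions $\sin(\lambda\,\cdot)$.

Let $\theta_0$ be the LS estimate on $I_0$. For $j\ge1$ and $t\in I_j$, put $\varepsilon_t=Y_t-\varphi_t^\T\theta_{j-1}$ and
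\[
\theta_j=\theta_{j-1}+\frac{\sum_{t\in I_j}\varphi_t\psi_j(\varepsilon_t)}{\max\{n_j/2,\ \sum_{t\in I_j}\psi_j'(\varepsilon_t)\}}.
\]
Let $h(A)$ be the average of the first $r$ coordinates of $\theta_k$ over all runs inside $A$. It is undefined if there is no run, if some $n_j=0$, or if an LS matrix is singular. The errors $e_j=\theta_j-\theta^*$ are odd in $N$ and do not depend on $\theta^*$, so A2 holds.

For $0\le\nu\le1/a$ define
\begin{gather*}
v_0=\frac{\sigma^2\kappa}{\mu_0-\kappa},\qquad q_0(\nu)=\frac{\sigma^2\kappa\nu}{1-\kappa\nu},\\
b_j=\E\psi_j'(N_0+W),\qquad v_j=\frac{\kappa\,\E\psi_j(N_0+W)^2}{\mu_jb_j^2},\\
q_j(\nu)=\kappa\nu\,b_j^{-2}\,\E[\psi_j(N_0+W)\psi_j(N_0+W')].
\end{gather*}
Here $N_0\sim P$ is independent of the centered Gaussian pair $(W,W')$, which has variances $v_{j-1}$ and covariance $q_{j-1}(\nu)$. The induction below also shows that $q_j(\nu)\le v_j$, so these pairs exist.

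\begin{lemma}\label{l:runs}
\emph{Suppose all $b_j>1/2$. Consider finitely many runs, independent of the data. Suppose each pair has a $\nu\in[0,1/a]$ with $|I_j\cap I_j'|/n\to\nu\mu_j^2$ in probability for all $j$. Then $|e_j|^2\to v_j$ and $e_j^\T e_j'\to q_j(\nu)$ in probability. The first $r$ coordinates of the vectors $\sqrt d\,e_j$ have a joint centered Gaussian limit with blocks $v_jI_r$ and $q_j(\nu)I_r$.}
\end{lemma}

\emph{Proof.} The joint law of the errors is rotation invariant. So the first $r$ coordinates of $\sqrt d\,e$ are distributed, jointly over runs, as $(\Omega^\T\Omega/d)^{-1/2}\Omega^\T e$. Here $\Omega$ is an independent standard Gaussian $d\times r$ matrix. Convergence of the inner products thus implies the Gaussian limit.

Conversely, a joint Gaussian limit of the first coordinates implies convergence of the inner products. Indeed, for a linear combination $e$ with limiting variance $v$, it gives $\E\exp(-s|e|^2)\to e^{-sv}$ for all $s>0$. Then $|e|^2\to v$, and polarization applies. We use both directions in an induction on $j$.

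\emph{The case $j=0$.} Let $R,R'$ be the unnormalized Gram matrices of the regressors in $I_0,I_0'$. Put $\ell=\kappa/(\mu_0-\kappa)$, $o=\nu\mu_0^2$ and $\vartheta=\tr(R^{-1}R'^{-1})$. By standard Wishart estimates, $\tr R^{-1}\to\ell$, and all eigenvalues are of order $n$ with probability tending to one, even after deleting any one row.

The Sherman--Morrison formula and concentration of Gaussian quadratic forms give, uniformly in $t\in I_0$,
\[
\varphi_t^\T R'^{-1}R^{-1}\varphi_t=(1+o_\PP(1))\,\vartheta\,(1+\ell)^{-1-1\{t\in I_0'\}}.
\]
The sum over $I_0$ equals $\tr R'^{-1}$, which tends to $\ell$. The sum over $I_0\cap I_0'$ therefore tends to
\[
\frac{\ell\,o}{o+(\mu_0-o)(1+\ell)}=\frac{\kappa\nu}{1-\kappa\nu}.
\]
Multiplied by the noise variance, this sum is $\E[e_0^\T e_0'\mid\Phi]$. The conditional variance is $O_\PP(1/n)$, because the quadratic form in $N$ has operator norm $O_\PP(1/n)$ and fourth moments are bounded. The same variance bound gives $|e_0|^2\to\sigma^2\ell=v_0$.

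\emph{The inductive step.} Write $\varphi_t=(\alpha_t,\tilde\varphi_t)$ with $\alpha_t$ scalar. Let $\tilde e_j$ be the error of the same run with regressors $\tilde\varphi_t$ and the same noise. It is independent of $\alpha$, and the induction hypothesis applies to it as well. We also carry along the statement
\begin{equation}\label{e:stable}
|e_j-(0,\tilde e_j)|\to0\quad\text{in probability}.
\end{equation}
Let $e^{(1)}$ denote the first coordinate of $e$ and $e^{(-)}$ the others. For $j=0$, with all matrices restricted to $I_0$,
\[
e_0^{(-)}-\tilde e_0=-(\tilde\Phi^\T\tilde\Phi)^{-1}\tilde\Phi^\T\alpha\,e_0^{(1)},
\]
so \eqref{e:stable} follows from $e_0^{(1)}=O_\PP(n^{-1/2})$.

For $t\in I_j$ put $y_t=N_t-\tilde\varphi_t^\T e_{j-1}^{(-)}$ and $\tilde y_t=N_t-\tilde\varphi_t^\T\tilde e_{j-1}$. Taylor's formula gives
\[
\psi_j(\varepsilon_t)=\psi_j(y_t)-\alpha_te_{j-1}^{(1)}\psi_j'(y_t)+O\big(\alpha_t^2(e_{j-1}^{(1)})^2\big).
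\]
The batch $I_j$ is independent of $e_{j-1}$. Hence the batch averages of $\alpha_t^2\psi_j'(y_t)$ and of $\psi_j'(\varepsilon_t)$ both tend to $b_j$. The term $e_{j-1}^{(1)}=O_\PP(n^{-1/2})$ cancels in the update, leaving
\[
e_j^{(1)}=(b_jn_j)^{-1}\textstyle\sum_{t\in I_j}\alpha_t\psi_j(y_t)+o_\PP(n^{-1/2}).
\]
On $I_j$, the vector $\alpha$ is independent of $(y,\tilde y)$, and $|y-\tilde y|=o_\PP(\sqrt n)$ by \eqref{e:stable}. So we may replace $y_t$ by $\tilde y_t$.

Given $(\tilde\Phi,N)$ and the runs, the resulting sums are jointly Gaussian. After multiplication by $\sqrt d$, their covariances are
\[
\frac{d}{b_j^2n_j^2}\sum_{t\in I_j\cap I_j'}\psi_j(\tilde y_t)\psi_j(\tilde y_t').
\]
These indices belong to no earlier batch of either run. The summands are therefore i.i.d.\ given $(\tilde e_{j-1},\tilde e_{j-1}')$. The law of large numbers gives the limit $q_j(\nu)$, or $v_j$ for a single run.

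Finally, \eqref{e:stable} propagates to $j$, because $e_j^{(1)}\to0$, $\|\Phi\|=O_\PP(\sqrt n)$, and $\psi_j,\psi_j'$ are bounded and Lipschitz. $\Box$

\subsection*{Verification of A3}
Independent uniform runs inside two sets of density $a$ and correlation $\rho$ have $\nu=1+\rho(1-a)/a$. If either set is $[n]$, they have $\nu=1$.

We have $\E|e_0|^2=O(1)$ and $|e_j-e_{j-1}|\le2\|\Phi\|\sup|\psi_j|/\sqrt{n_j}$, so $\E|e_k|^2=O(1)$. By rotation invariance, replacing $h(A)$ with an average of $l$ independent uniform runs causes a mean square error $O(1/(ld))$. Apply Lemma \ref{l:runs} and then let $l\to\infty$. This gives the limit in A3, with $\hat\beta_n=h([n])$, $D_n=I/\sqrt d$, $S=q_k(1)I$ and
\[
C(\rho)=\big[q_k\big(1+\rho(1-a)/a\big)-q_k(1)\big]I.
\]

By the Hermite expansion, the expectation defining $q_j$ is a power series in $q_{j-1}$ with nonnegative coefficients. By Gaussian integration by parts, its derivative is at most $\sup|\psi_j'|^2$. Inductively, $q_k$ is a power series with nonnegative coefficients and is Lipschitz on $[0,1/a]$. So $C$ has the required form. Positivity of $q_k(1)$ follows from \eqref{e:smooth} below.

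\subsection*{Choice of the Scores}
Let $x=q_{j-1}(1)>0$, let $f_x$ be the density of $P*\N(0,x)$, and put $\bar\psi=\psi_j*\N(0,v_{j-1}-x)$. Splitting $W,W'$ into a common part and independent parts gives
\begin{equation}\label{e:smooth}
b_j=-\int\bar\psi f_x',\qquad q_j(1)=\frac{\kappa}{b_j^2}\int\bar\psi^2f_x.
\end{equation}
Gaussian convolution multiplies each sine by a nonzero constant, so $\bar\psi$ can be any finite sine sum. These sums are dense among the odd functions in $L^2(f_x)$. Approximate $-f_x'/f_x$ by such a sum, and rescale it so that $b_j=1$. Then $q_j(1)$ is as close as desired to $\kappa/\mathcal J_P(x)$.

Doing this successively gives $|q_k(1)-x_k(P)|<1/k$. With these scores fixed, there is a neighborhood $\mathcal U_P\subseteq\mathcal P_k$ of $P$ on which this inequality persists, all $b_j>1/2$, and $q_k(1/a)/q_k(1)$ is bounded.

\subsection*{Selection from the Data}
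Given $A$, fit LS on its first $n_0$ indices. Let $\hat Q_A$ be the symmetrized empirical law of the prediction errors on its other indices. For $A$ of density $a$, and for $A=[n]$, it tends in probability to $Q(P)=P*\N(0,v_0)$.

The map $Q$ is continuous on $\mathcal P_k$. It is injective, because the variance of $Q(P)$ determines $\sigma^2$ and hence $v_0$. It is thus a homeomorphism onto its compact image. Choose finitely many L\'evy-metric balls, with centers $Q(P^i)$ and radii $s_i$, that cover this image. Choose them so that the closed balls of radii $2s_i$ pull back into $\mathcal U_{P^i}$.

Draw one $U$ uniformly on $[1,2]$. To compute $h(A)$, use the scores of the first $P^i$ for which $\hat Q_A$ is within $Us_i$ of $Q(P^i)$. Use those of $P^1$ if there is none. The selection does not depend on $\theta^*$ and is unchanged when the noise is negated. So A2 holds for every $U$, and the SSP region is exact and convex.

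For almost every $U$, the point $Q(P)$ lies on no boundary. One fixed index is then selected with probability tending to one, and A3 holds with a bound $L$ depending only on the finite cover. Apply Theorem \ref{t:shape} with $\varepsilon=1/k$ and integrate over $U$.

Since $P_n\to P$ and $\theta^*$ were arbitrary, compactness gives a sample size beyond which the following holds for all $P\in\mathcal P_k$ and all $\theta^*$. With probability at least $1-2/k$, the region lies between concentric balls of radii
\[
z(1\mp1/k)\sqrt{(x_k(P)\mp2/k)_+/d}.
\]
Let $k=k(n)\to\infty$ slowly enough that this eventually applies. Every $P$ in A4 belongs to $\mathcal P_k$ for all large $k$, and $x_k(P)\to x_*(P)$. The strict inequality $x_*<x_0$ was shown after \eqref{e:rec}. $\Box$

\section{Proof of Theorem \ref{t:lower}: The Oracle Bound}

Let $f$ be the noise density, $f_x=f*\N(0,x)$ and $\mathcal J=\mathcal J_P$. The function $H=-(\ln f_x)''$ is nonnegative by log-concavity. It is less than $1/x$, because it equals $1/x$ minus a positive conditional variance divided by $x^2$. The heat equation gives $\mathcal J=\int Hf_x$ and $\mathcal J'=-\int H^2f_x$. Therefore
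\[
(x\mathcal J)'=\textstyle\int H(1-xH)f_x>0.
\]
Since $x_j\ge\kappa/\mathcal J(0)>0$, the limit $x_*$ solves $x\mathcal J(x)=\kappa$. The solution is unique, and $x\mathcal J(x)<\kappa$ for $x<x_*$.

\emph{Step 1: conditional error laws.} Let $e$ be the LS error, and let $\mathcal D$ be generated by $\Phi$ and the residual vector $\varepsilon$. Given $\mathcal D$, the vector $e$ has a log-concave density proportional to $u\mapsto\prod_tf(\varepsilon_t+\varphi_t^\T u)$. Put
\[
m=e-\E[e\mid\mathcal D],\qquad\Gamma=\E[mm^\T\mid\mathcal D],\qquad\xi=\tr\Gamma,
\]
and $\mathcal R(n,d)=\E\xi\le\sigma^2d/(n-d-1)$.

Adding rows or deleting columns enlarges $\mathcal D$ to some $\mathcal D'$. Here we keep the deleted columns in $\mathcal D'$, which is harmless by independence. Pad shorter vectors with zeros. The difference of the two LS errors is $\mathcal D'$-measurable, so $m'=m-\E[m\mid\mathcal D']$. Hence
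\begin{equation}\label{e:pyth}
\E|m-m'|^2=\mathcal R(n,d)-\mathcal R(n',d').
\end{equation}

We use a pigeonhole argument familiar from \cite{pin}. The sequence $\mathcal R(n+i,d-i)$ is bounded and nonincreasing in $i$. So for some $1\le i\le\sqrt n$, its values at $i-1$ and $i+1$ differ by $o(1)$. Extra observations and known nuisance coordinates only help the oracle. We may thus replace $(n,d)$ by $(n+i,d-i)$ and assume
\begin{equation}\label{e:flat}
\mathcal R(n-1,d+1)-\mathcal R(n+1,d-1)\to0.
\end{equation}

\emph{Step 2: Gaussian projections.} After adding a row $\varphi$, the variable $N_{n+1}-\varphi^\T m$ is $\mathcal D'$-measurable. Regressing $m$ linearly on it shows that the risk falls by at least
\[
\E\frac{|\Gamma\varphi|^2}{\sigma^2+\varphi^\T\Gamma\varphi}\ge\frac13\,\E\frac{\tr\Gamma^2}{\sigma^2+\xi}.
\]
We used Cauchy--Schwarz and $(\E_\varphi|\Gamma\varphi|)^2\ge\tr\Gamma^2/3$. By \eqref{e:flat}, $\tr\Gamma^2\to0$ in probability.

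A log-concave law with covariance $\Gamma$ has Poincar\'e constant at most a universal multiple of $(\tr\Gamma^2)^{1/2}$ \cite{lv}. Consequently $|m|^2=\xi+o_\PP(1)$. A conditionally independent copy $\tilde m$ has $\E[(m^\T\tilde m)^2\mid\mathcal D]=\tr\Gamma^2$, so $|m-\tilde m|^2=2\xi+o_\PP(1)$.

Let $\Omega$ be an independent standard Gaussian matrix with a fixed number of columns. As in \cite{df}, expanding the square and integrating over $\Omega$ gives
\[
\E\Big|\E[e^{i\omega^\T\Omega^\T m}\mid\mathcal D,\Omega]-e^{-|\omega|^2\xi/2}\Big|^2\to0.
\]
The conditional law of $\Omega^\T m$ is thus weakly close to $\N(0,\xi I)$ in probability. By rotation invariance, so is the law of $\sqrt d\,(m_1,\dots,m_r)$ given $\mathcal D$. Rotation invariance also gives $d\,\Gamma_{11}=\xi+o_\PP(1)$.

From now on, one prime denotes the model without the first column. Two primes denote the model without the first column and the last row. By \eqref{e:flat}, this step also applies to $m''$. By \eqref{e:pyth}, the variables $\xi$, $|m'|^2$ and $\xi''$ differ by $o_\PP(1)$.

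\emph{Step 3: a lower bound on $\xi$.} Let $\alpha$ be the first column of $\Phi$, and put $s_t=\E[(f'/f)(N_t)\mid\mathcal D']$. The field $\mathcal D'$ is generated by $\mathcal D$ and the first coordinate $e^{(1)}$. A marginal score is the conditional mean of the joint score. So the score of $e^{(1)}$ given $\mathcal D$ is $\alpha^\T s$, and the Cram\'er--Rao inequality gives
\[
1/\Gamma_{11}\le\E[(\alpha^\T s)^2\mid\mathcal D].
\]
The vector $\alpha$ is independent of $(s,m')$. By Jensen's inequality and finite Fisher information, the variables $s_t^2$ are uniformly integrable. So are the variables $(\alpha^\T s)^2/d$.

Let $\tilde\varphi_n$ be the last row without its first entry. Apart from $\alpha$, the field $\mathcal D'$ is generated by $\mathcal D''$, $\tilde\varphi_n$ and $N_n-\tilde\varphi_n^\T m''$. Hence $s_n$ is the score of this last variable given the first two. Step 2 and Lemma \ref{l:fisher} give
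\[
\E[s_n^2\mid\mathcal D'',\tilde\varphi_n]=\mathcal J(\xi'')+o_\PP(1),
\]
and the left side is at most $\mathcal J(0)$.

Let $w(x)=(x_*-x)_+$. Uniform integrability and exchangeability of the rows yield
\begin{align*}
\E\frac{w(\xi)}{d\,\Gamma_{11}}&\le\frac1d\,\E\big[w(|m'|^2)(\alpha^\T s)^2\big]+o(1)\\
&=\frac nd\,\E\big[w(\xi'')s_n^2\big]+o(1)\\
&=\kappa^{-1}\E[w(\xi)\mathcal J(\xi)]+o(1).
\end{align*}
On $[0,x_*)$ we have $1/x>\mathcal J(x)/\kappa$. By Fatou's lemma, every weak limit of the tight sequence $\xi$ is supported on $[x_*,\infty)$.

\emph{Step 4: volume.} Fix $n$ and draw $\theta^*$ uniformly from a large ball. The data are equivalent to $(\Phi,\varepsilon,\theta^*+e)$. As the radius grows, the law of $(\Phi,\varepsilon,e,\theta^*+e)$ approaches that of $(\Phi,\varepsilon,e,\theta^*)$ in total variation. The infimum in the theorem is therefore at most
\[
\E\sup_{\vol\mathcal A\le\mathcal V_n(c)}\PP\big((m_1,\dots,m_r)\in\mathcal A\mid\mathcal D\big).
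\]
The conditional laws here are log-concave. For log-concave laws, weak convergence to a nondegenerate limit implies convergence in total variation \cite{cs}. By Steps 2 and 3, we may replace them by $\N(0,\xi I/d)$ at a cost $o(1)$.

Among sets of a given volume, a centered ball has the largest probability under this Gaussian law. The bound is thus at most $\PP(\chi_r^2\le c^2x_*/\xi)+o(1)$, with $\chi_r^2$ independent of $\xi$. By Step 3, its upper limit is at most $\PP(\chi_r^2\le c^2)$. $\Box$

\end{document}
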